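Claude

*Autonomous unpublished manuscript*

Running Head: A ONE-SIDED TEST FOR PROBABILITY IDENTIFICATION

# The identification of computable probabilities: A one-sided test, a short proof, and a counterexample

**Abstract**

Can a learner recover the exact distribution of a language from independent samples? The Computable Probability Identification Theorem of Hsu, Chater and Vitányi (2010) says that one algorithm can do so for every computable distribution with finite mean. At that strength the theorem is false, and Vitányi and Chater (2017) replaced it by a theorem for computably enumerable and co-computably enumerable classes. Here we prove the corrected theorem in full, under a weaker hypothesis, in a few lines. The learner checks a single inequality, and the proof needs only the variance of a frequency. We then show that the same test handles every computable distribution if the learner may take two limits instead of one. Finally, we give a short, self-contained refutation of the original statement, valid for any notation in which guesses are written.

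**Introduction**

A learner identifies a language in the limit if its guesses eventually settle on a correct description (Gold, 1967). When sentences are sampled at random, one can ask for a description of their distribution. Hsu, Chater and Vitányi (2010) claimed that a single algorithm almost surely finds one from independent, identically distributed (i.i.d.) data, whenever the distribution is computable and has finite mean.[1]

That claim cannot be proved. Bienvenu, Monin and Shen (2014) showed that identification is already impossible for coins with computable real bias (see also Bienvenu, Figueira, Monin & Shen, 2018). Vitányi and Chater (2017) explicitly amended the 2010 theorem, requiring the target to come from a computably enumerable (c.e.) or co-c.e. set of programs for distributions.

Several routes lead to positive results of this kind. Cover (1973) identified a mean from a countable list using the law of the iterated logarithm. Angluin (1988) treated uniformly computable lists of distributions, using that law and the Kolmogorov–Smirnov test, according to the account in Vitányi and Chater (2017). Their own proof builds on the strong law of large numbers and a two-sided comparison over all sentences. Barmpalias and Stephan (2017) give a brief argument for measures, which rests on the characterization of Martin-Löf randomness by Kolmogorov complexity. Most recently, Leshem (2026) made Cover's rule computable by coordinating the precision of the candidates with a shrinking interval around the sample mean.

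This paper proceeds in three steps. First, we give a simpler proof of the corrected theorem. Second, we derive what remains true for all computable distributions. Third, we refute the original statement. We describe the results informally here and give complete statements and proofs in the Appendix.

## Identification revisited: Approximating from above

Hsu et al. list candidate distributions, each of total mass at most 1, and approximate them from *below*. They discard a candidate when its approximation exceeds the truth. But a candidate that stays too small is never discarded, and at any finite time it may look like a correct candidate that converges slowly. Their proof asserts convergence at this point and defers the algorithm.

The difficulty disappears when the candidates are approximated from *above*. Our learner follows one rule:

> After $n^4$ sentences, choose the first candidate whose current upper estimate does not underpredict any observed frequency by $1/n$ or more.

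The true candidate eventually always passes, since an upper estimate can only help it. A false candidate has no more total mass than the truth, so it gives too little to some sentence, and it eventually always fails on that sentence. For example, an over-general grammar spends probability on sentences that never occur, and is exposed by one that does.

This argument is simpler than earlier ones in three ways. (1) One variance calculation controls all sentences at once. No limit theorem for sums, exponential tail bound, or theory of randomness is invoked. (2) The learner never needs to know how accurate its estimates of the candidates are, so computational precision need not be matched to sampling error. (3) The c.e. and co-c.e. cases have the same learner and the same convergence proof, because a program that is struck off simply becomes the zero function.

Several ingredients are old. Choosing the first surviving candidate is Gold's (1967) identification by enumeration. Shrinking tolerances and widely spaced decision times appear in Cover (1973). The variance bound is folklore (see Canonne, 2020), and summing it along a subsequence is a textbook device. Our contribution is the one-sided test against upper approximations, which we have not seen used for this problem.

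## Learning the whole computable class

*What is possible*

The test gives two results for all computable distributions, with no condition on the mean. First, one algorithm finds a generator for the language in an iterated limit, taken over computing time and then over sample size. This is close to the identification by infinite recurrence stated by Vitányi and Chater (2012), and to the oracle learner of Barmpalias and Stephan (2017). Second, one limit suffices if each sentence arrives with the number of steps taken to generate it. Running times play a similar role in learning deterministic functions (Blum & Blum, 1975; Papazov & Flammarion, 2025).

*What is impossible*

With ordinary data and one limit, no algorithm succeeds on the whole class. We wait until the learner has probably identified a distribution on a finite language, move a very small mass to a new sentence, and repeat. The learner changes its mind forever on the limiting distribution.

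This is Gold's (1967) diagonal argument in probabilistic form. Bienvenu et al. (2018) also use successive perturbations, in a longer proof that excludes much weaker kinds of success. Our counterexample has exactly computable rational values and mean at most 2. Thus neither a narrow reading of "computable" nor the finite-mean hypothesis rescues the original statement.

## Summary and Conclusions

We have not proved the 2010 theorem in its intended universal form, because that form is false. We have proved the corrected theorem in full, from one variance bound and the fact that a wrong candidate must underpredict something. The same test shows that every computable distribution can be recovered in two limits, and the counterexample shows that the two cannot be reduced to one.

**Footnotes**

1. The formal statement says only that the distribution can be "computed" from the data. That is trivial if the algorithm may depend on the distribution, and follows from (2) below if numerical estimates suffice. The main text of Hsu et al. specifies the intended meaning: a universal algorithm whose guess eventually stops changing and is correct.
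2. As in Bienvenu et al. (2018, Theorem 3), "co-c.e." means that the complement within the set of all programs is c.e.

**Reference List**

Angluin, D. (1988). *Identifying languages from stochastic examples* (Rep. No. YALEU/DCS/RR-614). Yale University.

Barmpalias, G. & Stephan, F. (2017). Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303.

Bienvenu, L., Figueira, S., Monin, B., & Shen, A. (2018). Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences, 95,* 98-108. arXiv:1405.5139.

Bienvenu, L., Monin, B., & Shen, A. (2014). Algorithmic identification of probabilities is hard. In *Algorithmic Learning Theory (ALT 2014)*. Springer.

Blum, L. & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control, 28,* 125-155.

Canonne, C. L. (2020). A short note on learning discrete distributions. arXiv:2002.11457.

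Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Annals of Statistics, 1,* 862-871.

Gold, E. M. (1967). Language identification in the limit. *Information and Control, 10,* 447-474.

Hsu, A. S., Chater, N., & Vitányi, P. (2010). The probabilistic analysis of language acquisition: Theoretical, computational, and experimental analysis. arXiv:1006.3271.

Leshem, A. (2026). Computability limits of sequential hypothesis testing. arXiv:2605.02501.

Papazov, H. & Flammarion, N. (2025). Learning algorithms in the limit. arXiv:2506.15543.

Vitányi, P. & Chater, N. (2012). Identification of probabilities of languages. arXiv:1208.5003.

Vitányi, P. & Chater, N. (2017). Identification of probabilities. *Journal of Mathematical Psychology, 76,* 13-24. arXiv:1708.01611.

# Appendix: Proofs of the Identification and Non-Identification Theorems

Code sentences as positive integers, and give probability zero to those outside the language. A *semiprobability mass function* is a nonnegative function $q$ with $\sum_a q(a)\le 1$. It is a *probability mass function* if equality holds. A program *computes* $p$ if, on every input $(a,j)$, it returns a nonnegative rational within $2^{-j}$ of $p(a)$.

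*The learner*

Let $q_1,q_2,\ldots$ be semiprobability mass functions, and let $q_i^n(a)$ be nonincreasing in $n$ with limit $q_i(a)$. Given data $x_1,x_2,\ldots$, let $f_n(a)$ be the fraction of the first $n^4$ items that equal $a$. Index $i$ *passes at stage* $n$ if

$$f_n(a)<q_i^n(a)+\frac1n\qquad\text{for every } a \text{ with } f_n(a)>0. \tag{1}$$

The guess $g_n$ is the least $i\le n$ that passes, or $n$ if none does.

The list is *semicomputable from above* if $q_i^n(a)$ is a rational computable from $(i,n,a)$. In that case the learner is an algorithm, since each stage makes finitely many comparisons of rationals.

THEOREM 1 (IDENTIFICATION FROM ABOVE) *Let the data be i.i.d. from a probability mass function $p$ that occurs in the list, and let $k$ be least with $q_k=p$. Then almost surely $g_n=k$ for all large $n$.*

PROOF. The frequency $f_n(a)$ has mean $p(a)$ and variance at most $p(a)/n^4$. Hence

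$$\mathbb E\sum_n\sum_a n^2\bigl(f_n(a)-p(a)\bigr)^2\le\sum_n\frac1{n^2}<\infty .$$

So almost surely the double series is finite, and only finitely many of its terms are at least 1. That is, for all large $n$,

$$|f_n(a)-p(a)|<\frac1n\qquad\text{for every } a. \tag{2}$$

Fix data with this property. Since $q_k^n\ge p$, index $k$ passes at all large stages.

If $i<k$, then $q_i\ne p$ and $\sum_a q_i(a)\le\sum_a p(a)$, so $q_i(a)<p(a)$ for some $a$. For this $a$, the left side of (1) tends to $p(a)>0$ and the right side tends to the smaller number $q_i(a)$. Thus each of the finitely many $i<k$ fails at all large stages. ●

REMARK. Hsu et al. ask about local dependencies between sentences. Suppose that each item has law $p$, and that any two items more than $d$ positions apart are independent. Each covariance between indicators of $a$ is at most $p(a)$, so the variance of $f_n(a)$ is at most $(2d+1)p(a)/n^4$. The proof therefore still applies, and the learner need not know $d$. Leshem (2026) gives a comparable extension for means.

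COROLLARY 1 (THE CORRECTED THEOREM OF VITÁNYI AND CHATER) *Let $E$ be a c.e. or co-c.e. set of programs,[2] each computing a probability mass function. There is an algorithm that, on i.i.d. data from any $p$ computed by a member of $E$, almost surely converges to a program in $E$ that computes $p$.*

PROOF. Read every output $\phi_e(a,j)$ of program $e$ as a nonnegative rational. Let $u_e^n(a)$ be the minimum of 1 and those numbers $\phi_e(a,j)+2^{-j}$, with $j\le n$, whose computation halts within $n$ steps. If $e$ computes $p_e$, then $u_e^n(a)$ decreases to $p_e(a)$.

If $E$ is enumerated as $e_1,e_2,\ldots$, with repetitions allowed, put $q_i^n=u_{e_i}^n$ and output $e_{g_n}$.

If the complement of $E$ is enumerated, put $q_e^n=0$ when $e$ appears within $n$ steps of that enumeration, and $q_e^n=u_e^n$ otherwise. The limit $q_e$ is $p_e$ for $e\in E$ and zero for $e\notin E$. Output $g_n$.

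In both cases the list is semicomputable from above and contains $p$, so Theorem 1 applies. ●

*All computable distributions*

Enumerate the Turing machines $M_1,M_2,\ldots$ that take no input and may toss a fair coin at each step. Let $r_i(a,t)$ be the probability that $M_i$ halts after exactly $t$ steps with output $a$. This rational is computed by trying all sequences of $t$ tosses. Put $\mu_i(a)=\sum_t r_i(a,t)$. Both $r_i$ and $\mu_i$ have total mass at most 1.

Every computable probability mass function $p$ is some $\mu_i$. Indeed, a machine can generate the binary digits of a uniform $U\in[0,1]$, and halt with $a$ once it has verified that $\sum_{b<a}p(b)<U<\sum_{b\le a}p(b)$.

COROLLARY 2 *(a) There is one algorithm producing indices $g(n,t)$ from the data such that, on i.i.d. data from any computable $p$, almost surely $k=\lim_n\lim_t g(n,t)$ exists and $\mu_k=p$.*

*(b) There is one algorithm that, given the outputs and running times of independent runs of any almost surely halting $M_j$, almost surely converges to an index $k$ with $\mu_k=\mu_j$.*

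PROOF. (a) Define $g(n,t)$ like $g_n$, with $\sum_{v\le t}r_i(a,v)$ in place of $q_i^n(a)$. For fixed $n$, this involves finitely many strict inequalities whose right sides are nondecreasing in $t$. Each eventually has the same truth value as the limiting inequality. So $\lim_t g(n,t)$ is the guess $g_n$ for the list $q_i^n=q_i=\mu_i$. Now apply Theorem 1, which does not assume computability.

(b) Code pairs $(a,t)$ as integers and apply Theorem 1 to the computable list $q_i^n=q_i=r_i$. The limiting index $k$ has $r_k=r_j$, and hence $\mu_k=\mu_j$. ●

*The counterexample*

Now let a learner be any partial computable map from finite data sequences to strings, and write $G_n$ for its guess on $x_1,\ldots,x_n$. This includes machines that read an infinite input at their own pace: take $G_n$ to be the last guess printed within $n$ steps.

Fix any notation, effective or not, in which each string names at most one probability mass function. A *clash relation* is a c.e. relation on strings that holds whenever two strings name different probability mass functions. Inequality of strings is always a clash relation.

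THEOREM 2 (NO UNIVERSAL IDENTIFICATION) *Fix a clash relation. Suppose that, on i.i.d. data from any rational probability mass function of finite support, almost surely $G_n$ names that function for all large $n$. Then there is a positive, rational-valued, exactly computable probability mass function $p$, with $\sum_a a\,p(a)\le2$, under which the following holds almost surely: for every $N$, two guesses made after time $N$ clash.*

PROOF. We compute positive rationals $1=\epsilon_1>\epsilon_2>\cdots$ and integers $1=N_1<N_2<\cdots$. The numbers $\epsilon_1,\ldots,\epsilon_s$ determine a probability mass function $p_s$ on $\{1,\ldots,s\}$:

$$p_s(a)=\epsilon_a-\epsilon_{a+1}\quad(a<s),\qquad p_s(s)=\epsilon_s .$$

Thus $p_{s+1}$ comes from $p_s$ by moving mass $\epsilon_{s+1}$ from $s$ to $s+1$.

At step $s$, search for a rational $\epsilon_{s+1}$ and integers $N_{s+1}>m_s>N_s$ such that

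$$0<\epsilon_{s+1}\le\frac{\epsilon_s}{2N_s},\qquad \Pr_{p_{s+1}}\bigl(G_{m_s}\text{ and }G_{N_{s+1}}\text{ clash}\bigr)>1-\epsilon_s. \tag{3}$$

The probability is a sum of known rationals over a c.e. set of samples. So a dovetailed search finds a solution if one exists.

To see that one exists, use the hypothesis to choose $m_s>N_s$ such that $G_{m_s}$ names $p_s$ with $p_s$-probability above $1-\epsilon_s/2$. The $p_{s+1}$-probability of this event is a polynomial in $\epsilon_{s+1}$, whose value at 0 is its $p_s$-probability. It therefore stays above $1-\epsilon_s/2$ for some rational $\epsilon_{s+1}$ in the range allowed by (3). Fix that rational. By the hypothesis again, choose $N_{s+1}>m_s$ such that $G_{N_{s+1}}$ names $p_{s+1}$ with $p_{s+1}$-probability above $1-\epsilon_s/2$. When both events occur, the two guesses name different functions and so clash. This gives (3).

Put $p(a)=\epsilon_a-\epsilon_{a+1}$ for all $a$. These are positive rationals, computable exactly. Since $\epsilon_s\le2^{1-s}$, they sum to 1. A draw from $p$ is at least $s$ with probability $\epsilon_s$, so the mean is $\sum_s\epsilon_s\le2$.

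Draw the data from $p$. Replacing each item $x$ by $\min(x,s+1)$ gives i.i.d. data from $p_{s+1}$. The replacement alters one of the first $N_{s+1}$ items with probability at most $N_{s+1}\epsilon_{s+2}<\epsilon_s$. By (3), therefore, $G_{m_s}$ and $G_{N_{s+1}}$ clash with $p$-probability above $1-2\epsilon_s$.

For fixed $N$, the probability of no clash after time $N$ is thus at most $2\epsilon_s$ for every large $s$, and so is zero. A countable union over $N$ completes the proof. ●

COROLLARY 3 *In no notation does a computable learner almost surely converge to a name of $p$ for every exactly computable, rational-valued $p$ with finite mean. In particular, the universal form of Theorem 1 of Hsu et al. (2010) is false.*

PROOF. Such a learner would satisfy the hypothesis of Theorem 2. Take the clash relation to be inequality of strings. Under the resulting $p$, the learner almost surely changes its guess infinitely often. ●

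REMARK. Two natural weakenings of the original statement fail as well.

First, let the guesses index functions semicomputable from below, as in Hsu et al., and allow the index to keep changing provided it eventually always names $p$. Say that $i$ and $j$ clash if $\sum_a\max(q_i(a),q_j(a))>1$. This relation is c.e., holds for names of distinct probability mass functions, and fails for two names of the same one. Theorem 2 then gives infinitely many wrong guesses.

Second, tell the learner that the language is the set of all positive integers, and require success only when every sentence has positive probability. In the proof of Theorem 2, replace each $p_s$ and $p$ by its average with $a\mapsto2^{-a}$. The probability in (3) can still be computed from below, and the existence argument is unchanged. In the last step, truncate only the draws from the component $p$. The same bounds follow.
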